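# Sampling-based Reachability Analysis: A Capacity Law for the Error of Random Convex Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of simulated states is a popular estimate of a reachable set, and it is consistent for arbitrary continuous dynamics. Its Hausdorff error has so far been understood under geometric assumptions, in the worst case over a class of systems, or up to a logarithmic factor in the sample size. We characterize this error for every system, sampling distribution and sample size. The probability that it exceeds $\epsilon$ is equivalent to a deterministic capacity, defined by a convex quadratic program over directions. The equivalence costs a factor $1\pm\eta$ in the sample size, a constant depending only on $\eta$ and the state dimension, and an exponentially small term. It therefore gives the sample complexity at high confidence, including its leading constant. It also shows that the padded convex hull is instance-optimal among tight estimators that use the sampled states. The proof rests on a capacity criterion for random covering that holds for every family of finite VC dimension.

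**Keywords:** Reachability analysis, random sets, sample complexity

## 1 Introduction

Safety arguments for robots and learned controllers often require a set that contains every state the system can reach. When the dynamics are available only through a simulator, a natural method is to draw the uncertain quantities at random, propagate them, and pad the convex hull of the results. Lew and Pavone [1] called the unpadded method (**randUP**) and proved its consistency using random set theory. They asked how best to estimate the set from the samples, what guarantees follow, and how the samples should be chosen. They left the rate of convergence open and suggested that the variance of random sets might give access to it.

The difficulty is that the dynamics can fold, flatten and concentrate the sampling distribution. The resulting law need not have a density, and its support may mix corners, flat pieces and curved pieces at all scales. Each direction has an easily described chance of being missed, but safety concerns infinitely many dependent directions at once. We show that a variance is indeed the right quantity: *pairs* of directions determine the answer for every system.

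**Contributions**

1. We prove matching upper and lower bounds on the probability that (**randUP**) has Hausdorff error above $\epsilon$ (Theorem 2). They require no smoothness, Lipschitz constant or density, and their constants do not depend on the horizon or the number of uncertain parameters.
2. We derive them from a general result: for families of bounded VC dimension, the second moment method finds the exact covering threshold (Theorem 1).
3. We prove that, on each individual system, no estimator that is as tight as the padded hull can be substantially safer (Theorem 3).
4. We extend the characterization to adversarial sampling, determine the cost of the best i.i.d. sampler, and exhibit a planar linear system whose sample complexity has a $\log\log$ factor.

**Related work** Finite-sample upper bounds for (**randUP**) are known for Lipschitz maps [2] and for submersions of sets with smooth boundary [3]. For certain disturbance-affine systems, sampling can be restricted to extremal trajectories [4]. Minimax lower bounds for i.i.d. endpoint samples appear in [5]. These results do not give matching bounds for an arbitrary given system.

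In stochastic geometry, sharp Hausdorff rates are known for uniform samples in smooth bodies and polygons [6, 7], and upper bounds are known under more general conditions [8, 9]. For arbitrary laws, the available tool is the $\epsilon$-net theorem [10], which leaves a logarithmic gap. A related gap for the missed mass is studied in [11]. Hayakawa, Lyons and Oberhauser [12] determine, for every law and up to a factor of the dimension, how many samples are needed to capture *one* prescribed point. We treat the whole set.

Capacity criteria are classical for covering a circle [13, 14] and for percolation on trees [15], where the proofs use an ordering and a Markov property. Neither is available here. Second moments and VC dimension also appear in work on expectation thresholds [16, 17], with losses that grow with the size of the sets.

Our main lemma borrows from learning theory. Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [18] bound the joint error of two independently trained classifiers by sorting points according to how often they are misclassified. Applying a net bound inside the error region of one classifier goes back to Simon [19]. See [20] for high-probability bounds up to constant factors. We use both ideas, but need a tail bound with the exact exponential rate, valid after conditioning on a rare event.

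**Notation** We write $\mathrm{Co}$ for the convex hull, $d_H$ for the Hausdorff distance, and $\mathbb B$ for the closed unit ball of $\mathbb R^n$. A *direction* is a unit vector. A set is *empty* for a sample if it contains no sample point. Logarithms are natural.

## 2 Problem Formulation

Consider the system
$$x_{k+1}=f(x_k,u_k,\theta,w_k),\qquad x_k\in\mathbb R^n,$$
where $f$ is continuous and the initial state, controls, parameters and disturbances range over compact sets. Fix a time $k$. Let $\mathcal X_k$ be the reachable set and $K=\mathrm{Co}(\mathcal X_k)$. Any sampling distribution for the uncertain quantities induces a law $\mu$ on $\mathcal X_k$. We use only that $\mu$ is a Borel probability measure on a compact set.

Given i.i.d. states $x^1,\dots,x^M$ with law $\mu$, (**randUP**) returns $K^M=\mathrm{Co}(x^1,\dots,x^M)$. Fix $\epsilon>0$. The padded hull $K^M+\epsilon\mathbb B$ always lies within $\epsilon$ of $K$. It fails to contain $K$ with probability
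$$P_M=\mathbb P\big(d_H(K,K^M)>\epsilon\big).$$
Our goal is to determine $P_M$.

For a direction $v$, let $h(v)=\max_{x\in K}v\cdot x$, and define the *cap*
$$C_v=\{x\in K:\ v\cdot x\ge h(v)-\epsilon\}.$$
Failure occurs exactly when some cap is empty. Let $p=\inf_v\mu(C_v)$. At a fixed confidence level and for small $p$, order $1/p$ samples are necessary, and order $(n/p)\log(1/p)$ suffice by the $\epsilon$-net theorem. The number $p$ does not determine where in this range a system lies.

## 3 Finite-Sample Reachability Analysis using Capacities

The missed directions form a random set, and we need the probability that it is nonempty. Besides the masses of the caps, the relevant data are their *overlaps*
$$q(v,v')=\mu(C_v\cap C_{v'}).$$

**Definition 1 (Capacity).** For a finite measure $\lambda$ and a nonempty family $\mathcal C$ of measurable sets, let
$$\mathrm{Cap}(\mathcal C,\lambda)=\Big(\inf_\pi\sum_{C,C'}\pi(C)\pi(C')\,e^{\lambda(C\cap C')}\Big)^{-1},$$
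where $\pi$ ranges over finitely supported probability measures on $\mathcal C$. The double sum is the *energy* of $\pi$. For the family of caps and $\lambda=t\mu$, we write
$$\mathrm{Cap}_t=\Big(\inf_\pi\iint e^{\,t\,q(v,v')}\,d\pi(v)\,d\pi(v')\Big)^{-1}.\tag{1}$$

Allowing all Borel laws $\pi$ in (1) gives the same value, since the kernel is bounded and $\pi$ can be replaced by its empirical measures.

For a Poisson sample of intensity $\lambda$, the quantity $1/\mathrm{Cap}-1$ is the least variance of a nonnegatively weighted count of empty sets with mean one. This immediately gives a lower bound on the probability that an empty set exists. Our first theorem is the converse.

**Theorem 1 (Empty Sets and Capacity).** *Let $\mathcal C$ be a countable family of VC dimension at most $d$, with $d\ge1$. Let $\rho$ be the probability that some member of $\mathcal C$ is empty for a Poisson process of finite intensity $\lambda$. For every $\eta\in(0,1)$,*
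$$\mathrm{Cap}(\mathcal C,\lambda)\ \le\ \rho\ \le\ (12d/\eta)^{4d}\,\mathrm{Cap}\big(\mathcal C,(1-\eta)\lambda\big).$$
*Moreover, for fixed $d$ and $\eta$, $\mathrm{Cap}(\mathcal C,(1-\eta)\lambda)\to1$ as $\rho\to1$, uniformly in $\mathcal C$ and $\lambda$.*

Half-spaces have VC dimension $n+1$, however complicated the dynamics are. This leads to our main result.

**Theorem 2 (Capacity Law for (randUP)).** *Let $\eta\in(0,1)$ and $\Gamma=(15(n+1)/\eta)^{4(n+1)}$. For every system, sampling distribution, $\epsilon>0$ and $M\ge1$,*
$$\mathrm{Cap}_{(1+\eta)M}-e^{-\eta^2M/4}\ \le\ \mathbb P\big(d_H(K,K^M)>\epsilon\big)\ \le\ \Gamma\,\mathrm{Cap}_{(1-\eta)M}.$$

The proofs are in the Appendix. For the upper bound, we take $\pi$ to be the law of a cap missed by a failed run, and show that two independent failed runs rarely miss much in common. States that are seldom missed contribute little to the overlap. States that are often missed form a set of controlled mass, and one run misses only a logarithmic amount of that set. A net bound inside this small remainder then controls the second run at the exact exponential rate.

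**Corollary 1 (Sample Complexity).** *(a) Suppose $p>0$. For $\delta\in(0,1/2)$, let $M^*$ be the least $M$ with $P_M\le\delta$, and let $t^*=\sup\{t:\mathrm{Cap}_t\ge\delta\}$. Then*
$$\Big(1-\frac{\log2}{\log(1/\delta)}-\sqrt{2p}\Big)t^*\ \le\ M^*\ \le\ 1+\Big(1+\frac{\log\Gamma}{\log(1/\delta)}\Big)\frac{t^*}{1-\eta}.$$
*In particular, $M^*/t^*\to1$ as $\delta,p\to0$, uniformly over all systems of dimension $n$.*

*(b) Consider a sequence of problems in a fixed dimension, and let $M_i\to\infty$. Then $P_{\lfloor cM_i\rfloor}$ tends to $1$ for all $0<c<1$ and to $0$ for all $c>1$ if and only if $\mathrm{Cap}_{cM_i}$ does.*

Three points delimit these results.

**Dependence on the dimension** The constant $\Gamma$ is large, but only its logarithm enters the sample size. For $\delta\le1/4$ and $p\le1/32$, the capacity determines $M^*$ within a factor $O(n\log(n+1))$. Section 6 shows that a factor of order $n$ is unavoidable.

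**Slack in the intensity** Theorem 1 is false with $\eta=0$, whatever the constant. Partition a space of total mass $a$ into $N$ equal parts, and let $\mathcal C$ consist of their complements, so that $d=1$. A sample with at most one point leaves a member empty. Hence $\rho\ge(1+a)e^{-a}$, while $\mathrm{Cap}(\mathcal C,\lambda)\le e^{-a(1-2/N)}$. The ratio is unbounded.

**Dependence on the system** The capacity is a function of $\mu$ and $K$. It identifies what must be known about a system to obtain a sharp guarantee. It is not a certificate computed from the samples alone.

## 4 Optimal Estimation and Adversarial Sampling

Could another use of the sampled states be safer than padding their hull? A competitor might extrapolate the boundary, or guess a particular system and test whether the data fit it. We only ask that it not be looser than the padded hull. Call a possibly randomized set estimator $\hat K$ *$\epsilon$-tight* if, for every compactly supported law $\nu$ of the states,
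$$\hat K\subset\mathrm{Co}(\operatorname{supp}\nu)+\epsilon\mathbb B$$
with probability at least $1/2$. The padded hull satisfies this with probability one.

**Theorem 3 (Instance Optimality of the Padded Hull).** *Let $\hat K$ be an $\epsilon$-tight estimator based on $m$ sampled states. If $(1-\eta)M\ge(1+\eta)m$, then for every system and sampling distribution,*
$$\mathbb P\big(K\not\subset K^M+\epsilon\mathbb B\big)\ \le\ 4\Gamma\Big(\mathbb P\big(K\not\subset\hat K\big)+e^{-\eta^2m/4}\Big).$$

The competitor may be designed for the very system on which it is compared, and there is no loss in $\epsilon$. The theorem concerns estimators that see the states. It does not cover estimators that also exploit a model of the dynamics.

**Adversarial sampling** The algorithm (**robUP!**) of [1] applies $J\ge1$ projected gradient steps to each sampled parameter and retains all the resulting states. Suppose its objective is fixed in advance, for example from a pilot run. Then its $M$ paths are i.i.d.

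Replace $C_v$ by the set of starting parameters whose path visits $C_v$. On $m\ge n+1$ parameters, these sets have at most $(em(J+1)/(n+1))^{n+1}$ traces, by Sauer's lemma. Their VC dimension is therefore at most
$$d=\lceil2(n+1)\log_2(e(J+1))\rceil.$$
Theorem 2 and Corollary 1 hold with the same proofs, with $d$ in place of $n+1$. Here $q(v,v')$ is the probability that one path visits both caps. Thus the benefit of an adversarial rule is measured by how much it lowers the capacity.

**Choice of sampling distribution** Let $p^*$ be the largest value of $\inf_v\mu(C_v)$ over all laws $\mu$ on $\mathcal X_k$.

**Corollary 2 (The Best I.I.D. Sampler).** *There are absolute constants $c,c'>0$ such that the following holds whenever $p^*\le c$. To achieve $P_M\le1/4$, every law needs at least $(c/p^*)\log(1/p^*)$ samples. A law attaining $p^*$ needs at most $(c'n/p^*)\log(1/p^*)$.*

## 5 Leveraging System-Specific Properties

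The kernel $q$ is a Gram kernel of indicator functions, so $e^{tq}$ is positive semidefinite and (1) is a convex problem. This gives three ways to use information about a system.

First, a trial measure bounds the capacity from both sides. Suppose $\pi_0$ has energy $I$ and $\int e^{tq(v,v')}d\pi_0(v')\ge a>0$ for all $v$. Cauchy–Schwarz for the kernel gives
$$1/I\le\mathrm{Cap}_t\le I/a^2.\tag{2}$$
For a rotation-invariant problem, the uniform measure makes the two bounds equal.

Second, suppose $g\ge0$ satisfies $\int_{C_v}g\,d\mu\ge1$ for all $v$. For any $\pi$, put $\varphi(x)=\pi\{v:x\in C_v\}$. The mean overlap is $\int\varphi^2d\mu$, and $\int\varphi g\,d\mu\ge1$. Cauchy–Schwarz and Jensen's inequality give
$$\mathrm{Cap}_t\le\exp\Big(-t\Big/\!\int g^2d\mu\Big).\tag{3}$$

Third, systems can be compared. Suppose a second problem has overlaps $q'$ and failure probabilities $P'_m$. Suppose also that a map $T$ between directions satisfies $q'(Tv,Tv')\le q(v,v')$ for all $v,v'$. Pushing $\pi$ forward by $T$ and applying Theorem 2 to both problems yields
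$$P_M\le\Gamma\big(P'_m+e^{-\eta^2m/4}\big)\qquad\text{if }(1-\eta)M\ge(1+\eta)m.$$
This is an analogue of Slepian's comparison inequality for random convex hulls. Each overlap depends only on a planar projection of the problem, so comparisons in the plane control the error in $\mathbb R^n$.

If only positions matter, Theorem 2 can be applied to the projected states, with $n=2$ or $3$. Replacing caps by closed $\epsilon$-balls centered on $\mathcal X_k$ gives the same law for the distance between the sample cloud and the nonconvex set $\mathcal X_k$, since balls also have VC dimension at most $n+1$.

## 6 Results and Applications

**A round reachable set** As a check in the classical smooth setting, let $\mu$ be uniform on $\mathbb B$, with $n\ge2$. Overlaps are at most $p$ and vanish unless $|v-v'|=O(\sqrt\epsilon)$. They are at least $(1-\eta)p$ when $|v-v'|\le c_\eta\sqrt\epsilon$. By (2),
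$$c'_\eta\,\epsilon^{(n-1)/2}e^{(1-\eta)tp}\ \le\ 1/\mathrm{Cap}_t\ \le\ 1+O(\epsilon^{(n-1)/2})\,e^{tp}.$$
Theorem 2 gives a sharp threshold at $M=(n-1)\log(1/\epsilon)/(2p)$.

**High dimensions** Let $\mu$ be uniform on the unit sphere, $K=\mathbb B$ and $\epsilon=1$. Almost surely, $n$ samples are linearly independent and miss a closed hemisphere, so $P_n=1$. Taking $g=2$ in (3) gives $\mathrm{Cap}_t\le e^{-t/4}$. Hence the constant in Theorem 2 must be at least $e^{(1-\eta)n/4}$. Also, $M^*>n$ while $t^*\le4\log(1/\delta)$.

**Linear system** Consider
$$x_{j+1}=\tfrac12Rx_j+w_je_1,\qquad x_0=0\in\mathbb R^2.$$
Here $R$ rotates by $\pi$ times the golden ratio, and the $w_j$ are independent uniform signs. Let $\epsilon=2^{-b}$ with $b$ an integer, and take any horizon $k\ge b+2$. At a fixed confidence level,
$$M^*=\Theta\big(\epsilon^{-1}\log\log(1/\epsilon)\big).$$
This lies strictly between the two general bounds of Section 2.

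To prove it, put $c_j(v)=v\cdot R^je_1$ and $\sigma_j=w_{k-1-j}$. Then
$$h(v)-v\cdot x_k=\sum_{j=0}^{k-1}2^{-j}\big(|c_j|-\sigma_jc_j\big).$$
Matching the signs of $c_0,\dots,c_{b+1}$ places $x_k$ in $C_v$. As $v$ varies, $2(b+2)$ sign patterns suffice, and each has probability $\epsilon/4$. Hence $P_M\le2(b+2)e^{-M\epsilon/4}$.

Conversely, let $\pi$ be uniform on the directions with $|c_j|>2^{j-b}$ for all $j\le b-2$. By a union bound, these make up at least half of the circle. Their caps force $\sigma_0,\dots,\sigma_{b-2}$, so they have mass at most $2\epsilon$. Two such caps overlap only if their directions lie in the same arc between zeros of $c_0,\dots,c_{b-2}$. For the golden rotation, these arcs have length $O(1/b)$. The energy is therefore at most $1+O(1/b)e^{2\epsilon t}$, which tends to $1$ for $t=\log b/(3\epsilon)$. Theorem 2 gives the lower bound.

## 7 Conclusion

For an arbitrary system, the Hausdorff error of sampling-based reachability analysis is governed by the pairwise overlaps of its caps. Their capacity gives the failure probability up to a constant and a small change in sample size. It locates sharp thresholds exactly, and it shows that padding the convex hull is an instance-optimal use of the sampled states.

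Two questions remain. For fixed $\eta$, the best constant in Theorem 2 lies between $e^{\Omega(n)}$ and $e^{O(n\log n)}$. Also, we have not treated adversarial schemes in which all particles interact through a changing objective.

## A Proof of Theorem 1

We use three standard facts.

- A family of VC dimension at most $d$ has at most $\sum_{j\le d}\binom Nj$ traces on $N$ points (Sauer's lemma).
- A Poisson variable $N$ of mean $t$ has an integer median in $[t-\log2,\,t+1/3]$ [21].
- It satisfies $\mathbb P(N\le t-y)\le e^{-y^2/(2t)}$ for $y\ge0$.

Both $\rho$ and the capacity are increasing limits over finite subfamilies, so we may assume that $\mathcal C$ is finite. Let $\xi$ denote the Poisson process.

### A.1 The lower bound

**Lemma 1.** *If an event $E$ satisfies $\mathbb P(E\mid C\text{ is empty})\ge\beta$ for every $C\in\mathcal C$, then $\mathbb P(E)\ge\beta^2\,\mathrm{Cap}(\mathcal C,\lambda)$.*

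*Proof.* Given $\pi$, let $Z=\sum_C\pi(C)e^{\lambda(C)}\mathbf 1\{C\text{ is empty}\}$. Then $\mathbb E[Z\mathbf 1_E]\ge\beta$. Two sets are both empty with probability $e^{-\lambda(C\cup C')}$, so $\mathbb EZ^2$ is the energy of $\pi$. Cauchy–Schwarz gives $\beta^2\le\mathbb P(E)\,\mathbb EZ^2$. Now optimize over $\pi$. ∎

Taking $E$ to be the event that some member is empty, with $\beta=1$, proves the lower bound in Theorem 1.

### A.2 The overlap of two empty sets

The next lemma is the double sampling argument of [10], in Poisson form.

**Lemma 2.** *For every measurable $B$, $a\ge0$ and $r\ge1$,*
$$\mathbb P\big(\text{some empty }C\in\mathcal C\text{ has }\lambda(C\cap B)\ge a\big)\le4\big(1+2r\lambda(B)\big)^de^{-a+a/(2r)}.$$

*Proof.* Let $\xi'$ be an independent Poisson process of intensity $r\lambda$. If such a set $C$ exists, choose the first one. With conditional probability at least $1/2$, the set $C\cap B$ contains at least $ra-1$ points of $\xi'$. So the probability in question is at most twice the probability that some $C\cap B$ contains no point of $\xi$ and at least $ra-1$ points of $\xi'$.

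Condition on the $N$ pooled points in $B$. Each belongs to $\xi'$ independently with probability $r/(1+r)$. A fixed trace of size at least $ra-1$ lies entirely in $\xi'$ with probability at most
$$\Big(\frac r{1+r}\Big)^{ra-1}\le2e^{-a+a/(2r)},$$
because $r\log(1+1/r)\ge1-1/(2r)$.

The variable $N$ is Poisson with mean $y=(1+r)\lambda(B)\le2r\lambda(B)$. The expected number of traces is at most $\sum_{j\le d}y^j/j!\le(1+y)^d$. A union bound completes the proof. ∎

For $\tau\in(0,1]$, call a law $\pi$ on $\mathcal C$ *$\tau$-dominated* if
$$\pi(\mathcal D)\le\tau^{-1}\,\mathbb P(\text{some member of }\mathcal D\text{ is empty})\qquad\text{for every }\mathcal D\subset\mathcal C.$$
The law of the first empty member, conditioned on there being one, is $\rho$-dominated.

**Lemma 3.** *Let $S,S'$ be independent with a common $\tau$-dominated law. For $s\ge0$, put $\ell=\log(4/\tau)$ and $L=\ell+d+s$. Then*
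$$\mathbb P\big(\lambda(S\cap S')\ge s+1\big)\le3e^\ell(13L^3)^de^{-s}.$$

The bound involves neither the total mass of $\lambda$ nor the masses of the members of $\mathcal C$.

*Proof.* Note that $\ell\ge\log4$ and $L\ge2$. By domination and Lemma 2, every fixed set $B$ satisfies
$$\mathbb P\big(\lambda(S\cap B)\ge a\big)\le e^\ell\big(1+2r\lambda(B)\big)^de^{-a+a/(2r)}.\tag{4}$$
Take $r=1$ and integrate the minimum of this bound and $1$ over $a$. This gives
$$\mathbb E\lambda(S\cap B)\le2\big(\ell+1+d\log(1+2\lambda(B))\big).\tag{5}$$
Let $\varphi(z)=\mathbb P(z\in S)$ and $A_s=\{\varphi\ge e^{-s}\}$. We proceed in three steps.

*(1) The set of frequently missed points is small.* Let $y=\lambda(A_s)$. Since $e^{-s}y\le\mathbb E\lambda(S\cap A_s)$, inequality (5) gives
$$y\le2e^s\big(\ell+1+d\log(1+2y)\big).$$
By concavity of the logarithm,
$$\log(1+2y)\le\frac{1+2y}{8de^s}+s+\log(8d)-1.$$
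Substituting and rearranging yields $y\le4e^s\big(\ell+d(s+\log8d)\big)+1/2$. We have $\log8d\le d+\ell$ and $\ell+dL\le L^2-1$. Therefore
$$1+2\lambda(A_s)\le8L^2e^s\le e^{3L}.\tag{6}$$

*(2) The overlap outside $A_s$ is small.* Apply (6) at every level $\sigma\ge s$. The layer-cake formula gives
$$\int_{A_s^c}\varphi^2d\lambda\le\int_s^\infty2e^{-2\sigma}\lambda(A_\sigma)\,d\sigma\le8e^{-s}(L^2+2L+2)\le20L^2e^{-s}.\tag{7}$$
By independence, the left side equals $\mathbb E\lambda((S\cap S')\setminus A_s)$. By Markov's inequality, this part of the overlap is at least $1$ with probability at most $20L^2e^{-s}$.

*(3) The overlap inside $A_s$ has the exact exponential rate.* By (4) with $r=1$, and by (6),
$$\mathbb P\big(\lambda(S'\cap A_s)\ge6L^2\big)\le e^{\ell+3dL-3L^2}\le e^{-s}.$$
Condition on any $S'$ outside this event. Apply (4) to $S$ with $B=S'\cap A_s$, $a=s$ and $r=L$. Since $s/(2L)\le1/2$,
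$$\mathbb P\big(\lambda(S\cap S'\cap A_s)\ge s\mid S'\big)\le2e^\ell(13L^3)^de^{-s}.$$
Add the three probabilities, and use $20L^2+1\le e^\ell(13L^3)^d$. ∎

### A.3 The upper bound

Let $\pi$ be $\rho$-dominated and put $X=\lambda(S\cap S')$. Let $\kappa=\eta/2$. Since $L^{3d}\le(3d/(e\kappa))^{3d}e^{\kappa L}$, Lemma 3 with $\tau=\rho$ gives, for all $s\ge0$,
$$\mathbb P(X-1\ge s)\le Ge^{-(1-\kappa)s},\qquad G=He^{(1+\kappa)\ell},\qquad H=3\cdot231^d(d/\eta)^{3d}.\tag{8}$$
Thus $X-1$ is stochastically dominated by $(\log G+Y)/(1-\kappa)$, where $Y$ is a standard exponential variable. It follows that
$$\mathbb Ee^{(1-2\kappa)X}\le\frac e\kappa\,G^{(1-2\kappa)/(1-\kappa)}\le\frac e\kappa\,He^\ell\le\frac{(12d/\eta)^{4d}}\rho.$$
The middle inequality uses $(1+\kappa)(1-2\kappa)\le1-\kappa$, and the last uses $24e\cdot231<12^4$. The left side is the energy of $\pi$ for the measure $(1-\eta)\lambda$. This proves the upper bound.

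### A.4 The limit $\rho\to1$

Assume $\rho\ge1/2$. The $\tfrac12$-dominated laws form a nonempty compact convex set. Choose $\pi$ in this set to minimize $\mathbb EX=\int\varphi^2d\lambda$. By (8) with $\ell=\log8$, the variables $e^{(1-\eta)X}$ are uniformly integrable over all problems. So it suffices to show that $\mathbb EX\to0$ uniformly as $\rho\to1$.

Fix $s\ge0$ and $Q\ge1$. Form $\xi^+$ by adding to $\xi$ an independent Poisson process of intensity $Q\lambda|_{A_s}$. The likelihood ratio of $\xi^+$ with respect to $\xi$ has second moment $e^{Q^2\lambda(A_s)}$. By Cauchy–Schwarz, the probability that $\xi^+$ leaves no member empty is at most
$$\big((1-\rho)\,e^{Q^2\lambda(A_s)}\big)^{1/2}.$$
By (6), this is at most $1/2$ once $\rho$ is close enough to $1$, depending only on $d,s,Q$.

Let $\pi^+$ be the conditional law of the first member that is empty for $\xi^+$, and define $\varphi^+$ from $\pi^+$ as before. Such a member is empty for both constituent processes. Hence $\pi^+$ is $\tfrac12$-dominated both for $\lambda$ and for $Q\lambda|_{A_s}$. Applying (5) to the latter measure gives
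$$\int_{A_s}\varphi^+d\lambda\le\frac2Q\big(\log8+1+d\log(1+2Q\lambda(A_s))\big).\tag{9}$$
By the first-order condition for the minimizer $\pi$,
$$\int\varphi^2d\lambda\le\int\varphi\varphi^+d\lambda\le\int_{A_s}\varphi^+d\lambda+\|\varphi\mathbf 1_{A_s^c}\|_{L^2(\lambda)}\,\|\varphi^+\|_{L^2(\lambda)}.$$
Inequalities (6) and (7), applied to $\pi^+$ at level $0$, bound $\|\varphi^+\|_{L^2(\lambda)}$ in terms of $d$. By (7), the last term is therefore arbitrarily small for large $s$. With $s$ fixed, (6) and (9) make the other term arbitrarily small for large $Q$. This completes the proof of Theorem 1. ∎

## B Proofs for Reachability Analysis

Let $x^1,x^2,\dots$ be i.i.d. with law $\mu$, and let $N_t$ be an independent Poisson variable of mean $t$. The first $N_t$ states form a Poisson process of intensity $t\mu$. Let $\rho_t$ be the probability that they leave a cap empty.

The set of missed directions is open, since $h$ is continuous. Hence $\rho_t$ is unchanged if we restrict to a countable dense set of directions. Lemma 1 and Theorem 1, with $d=n+1$, give
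$$\mathrm{Cap}_t\le\rho_t\le(12d/\eta)^{4d}\,\mathrm{Cap}_{(1-\eta)t}.\tag{10}$$
Adding samples cannot create an empty cap, so
$$P_M\,\mathbb P(N_t\le M)\le\rho_t\le P_M+\mathbb P(N_t<M).\tag{11}$$

### B.1 Proof of Theorem 2

For the upper bound, take $t=M$ in (10) and (11). Then $\mathbb P(N_M\le M)\ge1/2$ and $2(12d/\eta)^{4d}\le\Gamma$. For the lower bound, take $t=(1+\eta)M$, for which $\mathbb P(N_t<M)\le e^{-\eta^2M/4}$. ∎

### B.2 Proof of Corollary 1

(a) Put $\Lambda=\log(1/\delta)$. The capacity is nonincreasing in $t$. Since $p>0$, it tends to $0$, by (10) and Lemma 2. Jensen's inequality gives
$$\mathrm{Cap}_{at}\le(\mathrm{Cap}_t)^a\qquad\text{for }a\ge1.\tag{12}$$
Let $a=1+\log\Gamma/\Lambda$. If $(1-\eta)M>at^*$, then Theorem 2 and (12) give $P_M\le\Gamma\delta^a=\delta$. This proves the upper bound.

If $t<(1-\log2/\Lambda)t^*$, then (12) gives $\mathrm{Cap}_t>2\delta$. By (10) and (11), $\mathbb P(N_t<M^*)>\delta$, so $M^*\ge t-\sqrt{2t\Lambda}$. Point masses $\pi$ show that $\mathrm{Cap}_t\ge e^{-tp}$. Hence $\Lambda\le pt^*$ and $\sqrt{2t\Lambda}\le t^*\sqrt{2p}$, which proves the lower bound.

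For the limit, let $\delta,p\to0$ and then $\eta\to0$.

(b) Apply Theorem 2 with $\eta$ small. It shows that the two limits $0$ are equivalent, and that the limit $1$ for the capacity implies the limit $1$ for the failure probability.

For the remaining implication, fix $c<c'<c''<1$. If $P_{\lfloor c''M_i\rfloor}\to1$, then (11) gives $\rho_{c'M_i}\to1$. The last assertion of Theorem 1 gives $\mathrm{Cap}_{cM_i}\to1$. ∎

### B.3 Proof of Theorem 3

Fix $\epsilon'>\epsilon$, and use caps and capacities of width $\epsilon'$. Let $t=(1+\eta)m$. Let $E$ be the event that either $N_t<m$, or $N_t\ge m$ and $K\not\subset\hat K(x^1,\dots,x^m)$.

Condition on $C_v$ being empty for the Poisson sample. If $N_t<m$, then $E$ holds. Otherwise, the first $m$ states are i.i.d. with law $\nu=\mu(\,\cdot\mid C_v^c)$. Every point $x$ of $\mathrm{Co}(\operatorname{supp}\nu)+\epsilon\mathbb B$ satisfies
$$v\cdot x\le h(v)-\epsilon'+\epsilon<h(v),$$
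so this set does not contain $K$. By tightness, $E$ has conditional probability at least $1/2$.

Lemma 1 and Theorem 2 now give
$$\mathbb P(K\not\subset\hat K)+e^{-\eta^2m/4}\ \ge\ \mathbb P(E)\ \ge\ \tfrac14\mathrm{Cap}_t\ \ge\ \frac{\mathbb P(d_H(K,K^M)>\epsilon')}{4\Gamma}.$$
Let $\epsilon'$ decrease to $\epsilon$. ∎

### B.4 Proof of Corollary 2

A finite $\epsilon$-net of $\mathcal X_k$ meets every cap, so $p^*>0$. Caps are closed, so each map $\mu\mapsto\mu(C_v)$ is upper semicontinuous on the weakly compact set of laws on $\mathcal X_k$. Consequently $p^*$ is attained, and it is the infimum of the corresponding maximin values over finite sets of directions.

The minimax theorem for finite games then gives a finitely supported $\pi_0$ with
$$\pi_0\{v:x\in C_v\}\le2p^*\qquad\text{for all }x\in\mathcal X_k.$$
Fix any $\mu$ and put $a=4p^*$. By Markov's inequality, the directions with $\mu(C_v)\le a$ have $\pi_0$-mass at least $1/2$. Let $\pi$ be $\pi_0$ conditioned on these directions.

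Under $\pi$, every overlap is at most $a$. The function $\varphi(x)=\pi\{v:x\in C_v\}$ satisfies $\varphi\le a$ and $\int\varphi\,d\mu\le a$, so the mean overlap is at most $a^2$. By convexity, $e^{tq}\le1+(q/a)e^{ta}$ for $0\le q\le a$. The energy is therefore at most $1+ae^{ta}$.

Thus $\mathrm{Cap}_t\ge1/2$ at $t=a^{-1}\log(1/a)$. For $p^*$ below an absolute constant, Theorem 2 with $\eta=1/2$ gives $P_{\lfloor t/2\rfloor}>1/4$. This proves the lower bound.

For a law attaining $p^*$, apply Lemma 2 with $B=K$ and $r=1$, followed by (11). This gives
$$P_M\le8(1+2M)^{n+1}e^{-Mp^*/2}.$$
When $M\ge n+1$, the trace count $\sum_{j\le n+1}(2M)^j/j!$ in that lemma is at most $(2eM/(n+1))^{n+1}$, which may replace $(1+2M)^{n+1}$. The resulting bound is at most $1/4$ for $M=\lfloor(c'n/p^*)\log(1/p^*)\rfloor$, with $c'$ a sufficiently large absolute constant. ∎
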